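# Diffusion Factor Models with Missing Returns: Sharp Minimax Exponents for Generation and Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Return panels have gaps, yet a scenario generator must produce complete cross-sections. We determine the statistical cost of these gaps in the diffusion factor model of Chen, Xu, Xu, and Zhang (2025). There are $d$ returns, driven by a fixed number $k\ge2$ of factors with unknown loadings and an unknown nonparametric law. The residuals are independent Gaussians with unknown, comparable variances. The factors have exponential tails at scale $A\ge1$, and the weakest has strength at least $a\ge0$. We observe $n$ i.i.d. rows, in which each entry is revealed independently with a fixed, known probability $p\in(0,1)$.

For every $\eta>0$, if $C\log n\le d\le n$, $A^k\le n$, and $a$ is below a small constant, the minimax total variation error is

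$$
\Big(\frac{A^k}{n}\Big)^{p/2}+\sqrt{\frac dn}\;\max\Big\{a,\Big(\frac dn\Big)^{1/4}\Big\}^{p-1}
$$

up to factors of order $n^{\pm\eta}$. This holds both for generating complete rows and for jointly imputing the missing entries of a row. The observation probability therefore enters the exponent, although the law of the observed entries can be learned at a nearly parametric rate. The upper bound is attained by a score-matching pilot followed by a low-dimensional recalibration. It needs no incoherence or eigen-gap condition, but it is not computationally efficient.

## 1. Introduction

Scenario simulation requires the joint law of many asset returns. The data from which this law is learned are often incomplete, because many bonds, options, and small stocks have no reliable price on a given day. Diffusion models are increasingly trained on incomplete data and used to fill in the gaps (Tashiro et al., 2021; Ouyang et al., 2023; Kholkin et al., 2026).

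Chen, Xu, Xu, and Zhang (2025) developed a statistical theory of diffusion models for returns with a latent factor structure. Their model combines a nonparametric factor law with heterogeneous Gaussian residuals. From complete data, they obtain a total variation error of order $d^{5/4}n^{-1/(2(k+5))}$, up to logarithms. They list missing-data imputation among their open directions.

Experience with second moments suggests that random gaps should be cheap. In covariance estimation, observing each entry with probability $p$ amounts to multiplying the sample size by a power of $p$ (Lounici, 2014). One might expect the same in a factor model, where many assets carry information about the same few factors. We show that this is false for the joint distribution, and we identify the correct rate.

### 1.1 Our Work and Contributions

Let $A$ be the scale of the factors and $a$ the strength of the weakest one, both measured against the residual noise (Assumption 1). Define

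$$
r_p:=\Big(\frac{A^k}{n}\Big)^{p/2}+\sqrt{\frac dn}\;\max\Big\{a,\Big(\frac dn\Big)^{1/4}\Big\}^{p-1}. \tag{1}
$$

All results concern fixed $k$ and $p$, Gaussian residuals with comparable variances, entries missing independently at random, and $d,A^k\le n$.

First, we construct a generator whose error is $O(n^\eta r_p)$ for any chosen $\eta>0$ (Theorem 1). The loadings, residual variances, and factor law are all unknown, and they need not be identifiable.

Second, every method has error at least of order $n^{-\eta}r_p$, provided $p<1$, $k\ge2$, $d\ge C\log n$, and $a$ is below a small constant (Theorem 2). When $d$ and $A$ are subpolynomial in $n$, the rate is $n^{-p/2+o(1)}$. In that regime, losing a tenth of the rows leaves the exponent unchanged. Losing a tenth of the entries reduces the effective sample size to $n^{0.9+o(1)}$.

Third, the second term of (1) shows that weak factors interact with missingness. With complete data, the loadings cost $\sqrt{d/n}$ however weak the factors are. With incomplete data, this cost rises to as much as $(d/n)^{(1+p)/4}$.

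Finally, the same bounds hold for imputation. Drawing the missing entries of a row from their joint conditional law is as hard as generating a whole row.

### 1.2 Related Literature

**Factor Models with Missing Data.** Bai and Ng (2021), Xiong and Pelger (2023), and Huang and Gu (2026) estimate loadings, factor realizations, and common components from incomplete panels. Our target is the whole law, including nonlinear dependence among the factors. We are not aware of an earlier minimax rate for this target under missingness.

**Diffusion Models.** Chen et al. (2025) and Yakovlev and Puchkin (2025) prove guarantees for noisy low-dimensional data that are fully observed. Ouyang et al. (2023) and Daras et al. (2023) propose objectives for incomplete data. Our pilot uses the link between score matching and likelihood (Song et al., 2021).

**Erasures and Deconvolution.** The closest precedent for an exponent that depends on the erasure probability is lossy population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh, and Wu, 2017). That problem concerns the probabilities of individual binary strings, and its rate remains parametric for $p\ge1/2$. Here the exponent deteriorates for every $p<1$.

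The balance behind the first term of (1) is familiar from deconvolution of very smooth densities (Pensky and Vidakovic, 1999). Our pilot analysis uses the moment matching of Ghosal and van der Vaart (2001). Doss et al. (2023) reduce high-dimensional Gaussian mixtures to an estimated subspace, and the scale $(d/n)^{1/4}$ appears in their rate for the mixing distribution.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm and $\Pi_V$ for orthogonal projection onto $V$. For $S\subseteq[d]$, $\Pi_S$ projects onto the coordinate subspace $\mathbb R^S$, and $P_S$ is the corresponding marginal of $P$. The density of $N(0,sI)$ on the Euclidean space in use is $\phi_s$. The total variation norm of a signed measure is $\|\nu\|$, and $\mathcal Ff(\omega)=\int e^{i\omega^\top x}f(x)\,dx$.

Constants $c,C$ may depend on $k,p,\sigma$ and on the slack parameters $q,\eta$, but never on $n,d,A,a$. We write $x\lesssim y$ for $x\le Cy\log^Cn$, and assume $n\ge3$.

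## 2. Problem Set-up for Diffusion Factor Models with Missing Returns

### 2.1 Asset Returns and Unknown Factor Structure

**Assumption 1 (Factor model).** The return vector is $R=\beta F+\varepsilon\in\mathbb R^d$, where:

1. $\beta\in\mathbb R^{d\times k}$ has orthonormal columns.
2. $\varepsilon\sim N(0,\operatorname{diag}(\psi_1,\dots,\psi_d))$ is independent of $F$, and $1\le\psi_i\le\sigma^2$.
3. $\mathbb E\exp(|F|/A)\le2$, where $A\ge1$.
4. $\mathbb E\min\{(w^\top F)^2,1\}\ge a^2$ for every unit $w\in\mathbb R^k$, where $0\le a\le1$.

Let $\mathcal P$ be the class of these laws. Condition 4 is empty when $a=0$. After rescaling, every model of Chen et al. (2025) belongs to such a class with $a=0$. The factor law need not have a density. Pervasive factors correspond to $A$ of order $\sqrt d$.

### 2.2 Generation and Imputation

**Assumption 2 (Missingness).** We observe $n$ independent copies of $(S,R_S)$. The mask $S\subseteq[d]$ is independent of $R$ and contains each index independently with known probability $p$.

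A generator outputs a law $\widehat P$ on $\mathbb R^d$, and its loss is $\mathrm{TV}(P,\widehat P)$. An imputer outputs a kernel $K(\cdot\mid S,R_S)$ for the missing entries. Its loss on a fresh incomplete row is

$$
L(P,K):=\mathbb E_{S,R_S}\,\mathrm{TV}\big(P(R_{S^c}\in\cdot\mid R_S),\,K(\cdot\mid S,R_S)\big).
$$

The total variation distance between the laws of one incomplete row is

$$
\mathsf D(P,Q):=\mathbb E_S\,\mathrm{TV}(P_S,Q_S).
$$

## 3. Training from Incomplete Returns

### 3.1 A Pilot from Score Matching

Let $q_{S,t}$ be the density of $Q_S$ after time $t$ of the forward process $dX_t=-\frac12X_t\,dt+dW_t$. Put $\alpha_t=e^{-t/2}$ and $h_t=1-e^{-t}$. For $X_t\sim N(\alpha_tr_S,h_tI)$, the relative de Bruijn identity gives

$$
\frac12\int_{t_0}^\infty\mathbb E\Big|\nabla\log q_{S,t}(X_t)+\frac{X_t-\alpha_tr_S}{h_t}\Big|^2dt=-\mathbb E\log q_{S,t_0}(X_{t_0})-\frac{|S|}2\log(2\pi eh_{t_0}).
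$$

As $t_0\to0$, denoising score matching on the observed coordinates therefore becomes maximization of the observed-data likelihood. We define the pilot directly by this likelihood, so no proof depends on the identity.

**Lemma 1.** Suppose Assumptions 1–2 hold and $d,A^k\le n$. There is a finite $n^{-2}$-net $\mathcal Q\subset\mathcal P$ in total variation with $\log|\mathcal Q|\le C(d+A^k)\log^{2k+1}n$. Let $\widetilde P$ maximize the likelihood of the first $\lceil n/2\rceil$ rows over $\mathcal Q$. For a sufficiently large $C_0$, set

$$
\delta^2:=C_0\,\frac{(d+A^k)\log^{2k+1}n}{n}.
$$

If $P\in\mathcal Q$, then $\mathsf D(P,\widetilde P)\le\delta$ with probability at least $1-1/n$. For every $P\in\mathcal P$, $\mathbb E\,\mathsf D(P,\widetilde P)\le2\delta$.

This is a standard sieve bound, proved in Appendix A. At $p=1$ it supplies the complete-data benchmark $\sqrt{(d+A^k)/n}$.

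### 3.2 Recalibrating the Factor Law

Fix one factor representation for each member of $\mathcal Q$, and let $\widetilde\beta,\widetilde\psi$ be the pilot's parameters. A few residual variances may be unidentifiable, because a factor that loads on one asset can imitate its residual. We therefore consider every exceptional set $H\subseteq[d]$ with $|H|\le8k$.

Let $B_H$ be diagonal, with entries $1$ on $H$ and $\widetilde\psi_i^{-1/2}$ elsewhere. Define

$$
W_H:=B_H\operatorname{col}(\widetilde\beta)+\mathbb R^H,\qquad J_S:=\Pi_{W_H}\Pi_S\big|_{W_H}.
$$

Fix $q\in(0,p)$. When $J_S\succeq qI$, form the weighted least-squares statistic $Y=J_S^{-1}\Pi_{W_H}\Pi_SB_HR$, which uses only observed entries. For $\omega\in W_H$, set

$$
T_H(\omega):=\mathbf 1\{J_S\succeq qI\}\exp\Big(i\omega^\top Y+\tfrac12\omega^\top(J_S^{-1}-I)\omega\Big). \tag{2}
$$

As in a deconvolution kernel (Stefanski and Carroll, 1990), the quadratic term removes the extra variance, here caused by the gaps.

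**Algorithm 1 (Pilot and recalibration).**

1. Compute $\widetilde P$ from the first half of the rows.
2. For each $H$, average (2) over the remaining rows to obtain $\overline T_H$.
3. With $\Omega^2:=4+q\log(n/A^k)$, return

$$
\widehat P\in\operatorname*{arg\,min}_{Q\in\mathcal Q:\ \mathsf D(Q,\widetilde P)\le\delta}\ \max_{|H|\le8k}\big\|\overline T_H-\mathbb E_QT_H\big\|_{L^2(\omega\in W_H,\ |\omega|\le\Omega)}.
$$

The output is itself a factor model, so its score has the encoder–decoder form of Chen et al. (2025). The continuous-time reverse process with this score, started from $N(0,I)$ at horizon $C\log n$, samples from $\widehat P$ within total variation $1/n$.

## 4. Theory of Distribution Estimation and Imputation

### 4.1 Main Results

**Theorem 1 (Upper bound).** Fix $k\ge1$, $\sigma\ge1$, and $0<q<p\le1$. Suppose Assumptions 1–2 hold and $d,A^k\le n$. Then Algorithm 1 satisfies

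$$
\sup_{P\in\mathcal P}\mathbb E\,\mathrm{TV}(P,\widehat P)\lesssim r_q,
$$

where $r_q$ is (1) with $q$ in place of $p$. The conditional laws of $\widehat P$ satisfy the same bound for the imputation loss.

**Theorem 2 (Lower bound).** Fix $k\ge2$, $\sigma\ge1$, $0<p<1$, and $\eta>0$. There are $c,C>0$ such that, under Assumptions 1–2 with $C\log n\le d\le n$, $A^k\le n$, and $a\le c$,

$$
\inf_{\widehat P}\sup_{P\in\mathcal P}\mathbb E\,\mathrm{TV}(P,\widehat P)\ge cn^{-\eta}r_p,\qquad
\inf_{\widehat K}\sup_{P\in\mathcal P}\mathbb E\,L(P,\widehat K)\ge cn^{-\eta}r_p.
$$

The bounds hold even if all residual variances are known to equal one. If $A\ge C$, they also hold under the additional sub-Gaussian restriction $\mathbb E\exp(|F|^2/A^2)\le2$.

Since $r_q\le n^{(p-q)/2}r_p$, the two theorems match up to arbitrarily small powers of $n$. Within the range of Theorem 2, three special cases are as follows.

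| Regime | Minimax rate, up to $n^{\pm\eta}$ |
|---|---|
| $A=1$, $a$ a small constant | $n^{-p/2}+\sqrt{d/n}$ |
| $A=1$, $a=0$ | $n^{-p/2}+(d/n)^{(1+p)/4}$ |
| $A=\sqrt d$ | $(d^{k/2}/n)^{p/2}$ |

In the second row, the dominant term changes at $d=n^{(1-p)/(1+p)}$.

**Discussion on the First Term.** With diffuse loadings, a complete row reveals the factor with noise variance $1$. An incomplete row reveals it with variance close to $1/p$. A ripple of frequency $\omega$ in the factor density is therefore damped by $e^{-\omega^2/2}$ in the target and by $e^{-\omega^2/(2p)}$ in the data. A ripple that is barely detectable at level $n^{-1/2}$ has size $n^{-p/2}$ in the target.

**Discussion on Weak Factors.** Suppose a second factor equals $b\sin(\omega F_1)$ and has an unknown loading vector. The data reveal this vector through its variance, of size $b^2$, and through its dependence on $F_1$, of size $be^{-\omega^2/(2p)}$. Choose $\omega$ to equalize the two signals. In the complete law, the dependence then has size $b^{1+p}$. The cost of estimating the loading is multiplied by $b^{p-1}$.

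**Discussion on Dimension.** Some lower bound on $d$ is necessary. If $d=o(\log n)$, then about $np^d=n^{1-o(1)}$ rows are complete.

**Proof Sketch.** The proofs are in Appendices B and C. The upper bound uses three lemmas. The first says that a mask retains nearly a fraction $p$ of the information with probability bounded away from zero, whatever the loadings.

**Lemma 2.** If $V\subseteq\mathbb R^d$ has dimension at most $m$ and $0<q<p$, then

$$
\mathbb P\big(\Pi_V\Pi_S|_V\succeq qI\big)\ge\tfrac34\,p^{m^2/(p-q)^2}.
$$

The second says that the observed law determines all but a few residual variances.

**Lemma 3.** Let $Q,Q'\in\mathcal P$ have residual variances $\psi,\psi'$, and suppose $\mathsf D(Q,Q')<p^{4k+1}/100$. There is a set $H$ with $|H|\le4k$ such that

$$
\Big(\sum_{i\notin H}(\psi_i/\psi_i'-1)^2\Big)^{1/2}\le100\,p^{-(4k+1)}\,\mathsf D(Q,Q').
$$

The third compares two levels of Gaussian smoothing.

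**Lemma 4.** On a Euclidean space of dimension at most $11k$, let $\nu$ be a finite signed measure, $f\in L^1$, and $\mathcal B$ a Borel set of finite volume. For $\Omega\ge2$ and $0<q<1$,

$$
\|\nu*\phi_1\|_1+\|\nabla(\nu*\phi_1)\|_1\le C\Omega^C\Big(e^{-\Omega^2/2}\|\nu\|+e^{(1/q-1)\Omega^2/2}\|\nu*\phi_{1/q}\|_1\Big), \tag{3}
$$

$$
\|\nu*\phi_1\|_{L^1(\mathcal B)}\le C\Omega^C\Big(e^{-\Omega^2/2}\|\nu\|+\|f-\nu*\phi_1\|_1\Big)+\operatorname{vol}(\mathcal B)^{1/2}\|\mathcal Ff\|_{L^2(|\omega|\le\Omega)}. \tag{4}
$$

We split the common component into a part in $W_H$ and a remainder $\zeta$. The pilot forces the truncated second moment of $\zeta$ to be $O(\delta)$, so only its first-order effect matters. Inequality (3) bounds that effect and gives the second term of the rate. Recalibration and (4) control the law within $W_H$ and give the first term.

### 4.2 Highlights of Technical Novelties

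**Separating the Two Errors.** Applying (3) to the whole pilot error gives only $((d+A^k)/n)^{q/2}$. This charges all $d$ coordinates at the slow exponent and is not sharp. We apply (3) to the first-order effect of $\zeta$, a vector measure whose total mass is already small. That smallness produces the exponent $(1+p)/4$.

**Nuisance Errors Under Deconvolution.** A mask destroys the orthogonality between $W_H$ and $\zeta$, so $\zeta$ leaks into $Y$. Errors in the residual variances also enter $Y$. We show that both act on the target of the deconvolution in (2), and hence are not amplified as sampling noise is.

## 5. Conclusion and Future Work

In the factor model of Assumption 1, randomly missing entries change the minimax exponents of generation and imputation. Within the range of Theorem 2, formula (1) gives the dependence on sample size, dimension, factor strength, and observation probability, up to arbitrarily small powers of $n$.

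These are worst-case statistical results, and the constants deteriorate as the slack $\eta$ decreases. Algorithm 1 searches a large finite class, so an efficient implementation remains open. We also do not know whether the pilot alone attains the optimal rate. Non-Gaussian residuals and missingness that depends on the returns are outside our analysis.

## Appendix A. Omitted Proof in Section 3

We use the following form of the Hermite expansion. Let $Z\sim N(0,I)$ and let $\nu$ be a finite signed measure with bounded support. Then $\int e^{\theta^\top Z-|\theta|^2/2}\,d\nu(\theta)$ is an orthogonal sum of components of degrees $j\ge0$, with squared $L^2$ norms

$$
\frac1{j!}\Big|\int\theta^{\otimes j}\,d\nu(\theta)\Big|^2. \tag{A.1}
$$

**Proof of Lemma 1.** Move the factor mass outside $\{|f|\le CA\log n\}$ to the origin. This changes the law by at most $n^{-2}/8$. Cover the ball by $O((A\log n)^k)$ disjoint cubes of diameter one.

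By Carathéodory's theorem, the factor measure on each cube can be replaced by one with at most $(m+1)^k$ atoms and the same moments through degree $m$. After whitening by the residual variances, displacements within a cube have norm at most one. By (A.1), the total $L^1$ error is at most $(\sum_{j>m}4/j!)^{1/2}$. This is below $n^{-2}/8$ for $m=\lceil C\log n\rceil$.

The resulting law has $O(d+A^k\log^{2k}n)$ real parameters, each bounded by $n^C$. Rounding them at precision $n^{-C'}$, with the weights kept in the simplex, costs at most another $n^{-2}/8$. This gives an $n^{-2}/2$-cover of the stated size. Choosing one member of $\mathcal P$ from each ball that meets $\mathcal P$ gives $\mathcal Q$.

Now let $P\in\mathcal Q$. The Hellinger affinity between the incomplete-row laws of $P$ and $Q$ is at most $\exp(-\mathsf D(P,Q)^2/2)$. Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $Q$ reaches that of $P$ with probability at most $\exp(-n\mathsf D(P,Q)^2/4)$. A union bound proves the probability statement.

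For general $P$, replacing it by a nearest net point changes the law of the data by at most $1/n$. Hence $\mathbb E\,\mathsf D(P,\widetilde P)\le\delta+3/n\le2\delta$. ∎

## Appendix B. Omitted Proofs for the Upper Bound

We use Theorem 1.1 of Devroye, Mehrabian, and Reddad (2018). For positive definite $\Sigma$, it gives

$$
\tfrac1{100}\min\{1,\|\Sigma-I\|_{\rm F}\}\le\mathrm{TV}\big(N(0,\Sigma),N(0,I)\big)\le\tfrac32\|\Sigma-I\|_{\rm F}. \tag{B.1}
$$

### B.1 Proof of Theorem 1

**Step 1: Reductions.** We may assume that $\delta$ is below a small constant, since otherwise $1\lesssim r_q$. As in Appendix A, we may assume $P\in\mathcal Q$ at a cost of $O(1/n)$. Condition on a pilot with $\mathsf D(P,\widetilde P)\le\delta$.

On $\{|\omega|\le\Omega\}$ we have $|T_H|\le e^{(1/q-1)\Omega^2/2}\le C(n/A^k)^{(1-q)/2}$. Apply the variance bound and McDiarmid's inequality to $\|\overline T_H-\mathbb E_PT_H\|_{L^2}$, and take a union bound over at most $(d+1)^{8k}$ sets. With probability at least $1-1/n$, all these norms are $\lesssim n^{-1/2}(n/A^k)^{(1-q)/2}$. Since $P$ is feasible in Algorithm 1,

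$$
\max_H\|\mathbb E_PT_H-\mathbb E_{\widehat P}T_H\|_{L^2(|\omega|\le\Omega)}\lesssim A^{-k/2}(A^k/n)^{q/2}. \tag{B.2}
$$

The rest of the proof is deterministic on this event.

**Step 2: Common Coordinates.** Apply Lemma 3 to $(P,\widetilde P)$ and to $(\widehat P,\widetilde P)$. Let $H$ be the union of the two exceptional sets, and write $B=B_H$ and $W=W_H$. Under each $Q\in\{P,\widehat P,\widetilde P\}$, with that law's parameters,

$$
BR\overset{d}=M+(I+E)^{1/2}Z,\qquad M=B\beta F+G.
$$

Here $F,G,Z$ are independent, $Z$ is standard normal, and

$$
G\sim N\big(0,\operatorname{diag}((\psi_i-1)\mathbf 1_{i\in H})\big),\qquad E=\operatorname{diag}\big((\psi_i/\widetilde\psi_i-1)\mathbf 1_{i\notin H}\big).
$$

We have $\|E\|_{\rm F}\le C\delta$. By (B.1), dropping $E$ changes each law by at most $C\delta$. Under the pilot, $E=0$ and $M\in W$.

Let $\mu_Q$ be the law of $M$ under $Q$. All three measures live on one subspace $V\supseteq W$ of dimension at most $11k$.

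Suppose $J:=\Pi_V\Pi_S|_V\succeq qI$. From $(M+Z)_S$, compute $J^{-1}\Pi_V\Pi_S(M+Z)$ and add independent $N(0,I/q-J^{-1})$ noise. The result has law $\mu_Q*\phi_{1/q}$ on $V$. Since $B$ is diagonal, it commutes with masking. Data processing and Lemma 2 therefore give

$$
\|(\mu_Q-\mu_{\widetilde P})*\phi_{1/q}\|_1\le C\delta,\qquad Q\in\{P,\widehat P\}. \tag{B.3}
$$

Consequently, the characteristic functions $g_Q$ of $M$ satisfy

$$
|g_Q(u)-g_{\widetilde P}(u)|\le C\delta\qquad\text{for }u\in\mathbb R^d,\ |u|\le\sigma+1. \tag{B.4}
$$

**Step 3: The Component Outside the Pilot Subspace.** Let $U=V\cap W^\perp$, and write $M=y+\zeta$ with $y\in W$ and $\zeta\in U$. We claim that, under both $P$ and $\widehat P$,

$$
\mathbb E\min\{|\zeta|^2,1\}\le C\delta,\qquad
\mathbb E\min\{|\zeta|,1\}\lesssim\tau:=\frac{\delta}{\max\{a,\sqrt\delta\}}. \tag{B.5}
$$

It suffices to prove these bounds for $v^\top\zeta$, where $v\in U$ is a unit vector.

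Since $g_{\widetilde P}(tv)=1$, (B.4) gives $\mathbb E[1-\cos(tv^\top\zeta)]\le C\delta$ for $0\le t\le1$. Integrate over $t$ and use $1-\sin(x)/x\ge c\min\{x^2,1\}$. This proves the first bound. If $a^2\le C_1\delta$, the second follows by Cauchy–Schwarz. Assume therefore that $a^2>C_1\delta$, with $C_1$ large.

The vector $v$ vanishes on $H$. Hence $v^\top\zeta=\rho X$, where $X=w^\top F$ for some unit $w$ and $0\le\rho\le1$. For $0\le t\le1$, put $u=tB^{-1}\beta w$, so that $|u|\le\sigma$. Then

$$
g_Q(u\pm v)=c_t\,\mathbb Ee^{i(t\pm\rho)X},\qquad c_t=\mathbb Ee^{iu^\top G}\ge e^{-\sigma^4/2}.
$$

Also $g_{\widetilde P}(u+v)=g_{\widetilde P}(u-v)$. Taking real parts in (B.4), and using $\mathbb E|X|\le A$, we obtain

$$
|\mathbb E\sin(tX)\sin(\rho X)|\le\min\{C\delta,tA\}.
$$

Integrate against $dt/t$ on $[0,1]$. With $\operatorname{Si}(x)=\int_0^1\sin(tx)\,dt/t$, this gives

$$
|\mathbb E\operatorname{Si}(X)\sin(\rho X)|\lesssim\delta.
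$$

The function $\operatorname{Si}$ is odd and bounded, and $\operatorname{Si}(x)\ge c\min\{x,1\}$ for $x\ge0$. The first bound in (B.5) gives $\mathbb P(\rho|X|>1)\le C\delta$. Therefore

$$
\rho s^2\lesssim\delta,\qquad\text{where }s^2:=\mathbb E\big[\min\{X^2,|X|\}\mathbf 1\{\rho|X|\le1\}\big].
$$

Assumption 1 gives $s^2\ge a^2-C\delta\ge a^2/2$. Splitting at $|X|=1$ now yields

$$
\mathbb E\min\{\rho|X|,1\}\le\rho(s+s^2)+C\delta\lesssim\delta/a.
$$

This proves (B.5).

**Step 4: The First-Order Effect.** Put $\mu=\mu_P-\mu_{\widehat P}$. Define a scalar measure and a $U$-valued measure on $W$ by

$$
\mu_0(D)=\int\mathbf 1_D(y)\,d\mu,\qquad
\mathbf m(D)=\int\mathbf 1_D(y)\,\zeta\,\mathbf 1\{|\zeta|\le1\}\,d\mu.
$$

By (B.5), $\|\mathbf m\|\lesssim\tau$.

Expand the Gaussian kernel to first order in $\zeta$ when $|\zeta|\le1$, and use the trivial bound otherwise. The $L^1$ remainder is at most $C\min\{|\zeta|^2,1\}$. Thus, for $s\in\{1,1/q\}$ and $(x,z)\in W\times U$,

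$$
(\mu*\phi_s)(x,z)=\phi_s(z)\Big[(\mu_0*\phi_s)(x)+s^{-1}z^\top(\mathbf m*\phi_s)(x)\Big]+O_{L^1}(\delta). \tag{B.6}
$$

At $s=1/q$, the left side has norm at most $C\delta$ by (B.3). Multiply by the sign of each orthonormal coordinate of $z$ and integrate over $z$. This gives $\|\mathbf m*\phi_{1/q}\|_1\le C\delta$.

Apply (3) to each component of $\mathbf m$, with squared cutoff $4+2q\log(\tau/\delta)$. We obtain

$$
\|\mathbf m*\phi_1\|_1+\|\nabla(\mathbf m*\phi_1)\|_1\lesssim\Delta:=\tau^{1-q}\delta^q=\delta\max\{a,\sqrt\delta\}^{q-1}. \tag{B.7}
$$

Note that $\Delta\ge\delta$. After dropping $E$, the component of $BR$ in $V^\perp$ is independent standard normal under both laws. Hence (B.6) at $s=1$ gives

$$
\mathrm{TV}(P,\widehat P)\lesssim\|\mu_0*\phi_1\|_1+\Delta. \tag{B.8}
$$

**Step 5: The Law Within the Pilot Subspace.** Let $\mathcal G=\{J_S\succeq qI\}$, which has probability at least $c$ by Lemma 2. On $\mathcal G$, put $\Gamma_S=J_S^{-1}\Pi_W\Pi_S$. This map is the identity on $W$, has norm at most $1/q$, and satisfies $\Gamma_S\Gamma_S^\top=J_S^{-1}$. Given $S$,

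$$
Y\overset d=y+\Gamma_S\zeta+N\big(0,J_S^{-1}+\Gamma_SE\Gamma_S^\top\big).
$$

It follows from (2) that $\mathbb E_QT_H=\mathbb P(\mathcal G)\,\mathcal Ff_Q$, where $f_Q$ is the density on $W$ of

$$
y+\Gamma_S\zeta+N\big(0,I+\Gamma_SE\Gamma_S^\top\big),
$$

with $S$ drawn conditionally on $\mathcal G$. This covariance is positive definite because $\delta$ is small.

Set $f=f_P-f_{\widehat P}$. Drop $E$ using (B.1), and expand in $\Gamma_S\zeta$ as in Step 4:

$$
f=\mu_0*\phi_1-\mathbb E\big[\operatorname{div}\big((\Gamma_S\mathbf m)*\phi_1\big)\mid\mathcal G\big]+O_{L^1}(\delta).
$$

By (B.7), $\|f-\mu_0*\phi_1\|_1\lesssim\Delta$.

For each of $P$ and $\widehat P$, take the $C\sqrt{\log n}$-neighborhood in $W$ of $\Pi_WB\beta\{x\in\mathbb R^k:|x|\le CA\log n\}$. Let $\mathcal B$ be the union of these two sets. Since $\Pi_WB\beta$ is a contraction, $\operatorname{vol}(\mathcal B)\lesssim A^k$. The tail bounds for $F$ and the Gaussian terms give $\|\mu_0*\phi_1\|_{L^1(\mathcal B^c)}\le1/n$.

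Now apply (4) with $\nu=\mu_0$ and the cutoff of Algorithm 1. Together with (B.2), this gives

$$
\|\mu_0*\phi_1\|_1\lesssim(A^k/n)^{q/2}+\Delta.
$$

**Step 6: Collecting the Errors.** If $A^k\ge d$, then

$$
\Delta\le\delta^{(1+q)/2}\lesssim(A^k/n)^{(1+q)/4}\le(A^k/n)^{q/2}.
$$

If $A^k<d$, then $\sqrt{d/n}\le\delta\lesssim\sqrt{d/n}$, so $\Delta$ is bounded by the second term of $r_q$, up to logarithms. In both cases, (B.8) gives $\mathrm{TV}(P,\widehat P)\lesssim r_q$. The excluded events contribute $O(1/n)$.

For imputation, fix $S$ and let $\widehat K$ be the conditional kernel of $\widehat P$. The loss for this mask is

$$
\mathrm{TV}(P,P_S\widehat K)\le\mathrm{TV}(P,\widehat P)+\mathrm{TV}(\widehat P_S,P_S)\le2\,\mathrm{TV}(P,\widehat P).
$$

Averaging over $S$ completes the proof. ∎

### B.2 Proofs of Supporting Lemmas

**Proof of Lemma 2.** Let $v_i$ be the rows of a matrix whose columns form an orthonormal basis of $V$. The operator in question is $J=\sum_{i\in S}v_iv_i^\top$, and $\sum_iv_iv_i^\top=I$.

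Put $t=(p-q)^2/m$. At most $m/t$ indices have $|v_i|^2>t$. Condition on all of them being observed, an event of probability at least $p^{m/t}$. Conditionally, $\mathbb EJ\succeq pI$ and

$$
\mathbb E\|J-\mathbb EJ\|_{\rm F}^2\le\tfrac14\sum_{i:|v_i|^2\le t}|v_i|^4\le(p-q)^2/4.
$$

Markov's inequality finishes the proof. ∎

**Proof of Lemma 3.** The idea that a low-rank term can hide only a few diagonal entries also appears in Musco, Musco, and Woodruff (2019).

Assume $d>4k$, since otherwise we can take $H=[d]$. Put $\lambda_i=\psi_i/\psi_i'$, and let $H$ index the $2k$ largest and $2k$ smallest ratios.

Fix $S\supseteq H$ and whiten $R_S$ by $\psi'$. Project onto the orthogonal complement of both whitened loading spaces restricted to $S$. This complement has codimension $r\le2k$. The projected laws are $N(0,\Sigma)$ and $N(0,I)$, where $\Sigma$ is a compression of $\operatorname{diag}(\lambda_i:i\in S)$.

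With eigenvalues in decreasing order, Cauchy interlacing gives $\lambda_{(j)}\ge\lambda_j(\Sigma)\ge\lambda_{(j+r)}$. Treating ratios above and below one separately, we get

$$
\|\Sigma-I\|_{\rm F}^2\ge X_S:=\sum_{i\in S\setminus H}(\lambda_i-1)^2.
$$

Let $X=X_{[d]}$, which we may assume is positive. By concavity, $\min\{1,\sqrt{X_S}\}\ge(X_S/X)\min\{1,\sqrt X\}$. Apply (B.1) and average over masks containing $H$:

$$
\mathsf D(Q,Q')\ge\frac{p^{4k+1}}{100}\min\{1,\sqrt X\}.
$$

The hypothesis forces $X<1$, and the claim follows. ∎

**Proof of Lemma 4.** Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. Put $\chi(\omega)=\chi_0(|\omega|^2-\Omega^2)$ and $\mathsf K=\mathcal F^{-1}\chi$. Derivatives of $\chi$ of order $j$ are $O(\Omega^j)$.

Cauchy–Schwarz and Plancherel give $\|\mathcal F^{-1}g\|_1\le C\|g\|_{H^{11k}}$, where $H^{11k}$ is the Sobolev space. Hence $\|\mathsf K\|_1\le C\Omega^C$. For multi-indices $|\alpha|\le1$, they also give

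$$
\big\|\mathcal F^{-1}\big[\omega^\alpha(1-\chi)e^{-|\omega|^2/2}\big]\big\|_1\le C\Omega^Ce^{-\Omega^2/2},
$$

$$
\big\|\mathcal F^{-1}\big[\omega^\alpha\chi e^{(1/q-1)|\omega|^2/2}\big]\big\|_1\le C\Omega^Ce^{(1/q-1)\Omega^2/2}.
$$

Split the Fourier transform of $\partial^\alpha(\nu*\phi_1)$ using $1=(1-\chi)+\chi$. Young's inequality gives (3).

For (4), write

$$
\nu*\phi_1=\nu*(\phi_1-\phi_1*\mathsf K)+(\nu*\phi_1-f)*\mathsf K+f*\mathsf K.
$$

Use Young's inequality on the first two terms. Use Cauchy–Schwarz on $\mathcal B$ and Plancherel on the last. ∎

## Appendix C. Proof of Theorem 2

**Step 1: One Reduction for Both Losses.** For any imputer $K$ and any laws $P,P'$, the triangle inequality through $P_SK$ and $P'_SK$ gives

$$
\mathrm{TV}(P,P')\le L(P,K)+L(P',K)+\mathsf D(P,P').
$$

We will construct finite families in which every pair satisfies

$$
\mathsf D(P,P')\le\tfrac12\mathrm{TV}(P,P'). \tag{C.1}
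$$

If $P^\dagger$ minimizes $L(\cdot,K)$ over such a family, then $\mathrm{TV}(P,P^\dagger)\le4L(P,K)$ for every member $P$. A generator can likewise be projected onto the family at the cost of a factor two. It therefore suffices to bound the total variation risk of estimators taking values in the family.

**Step 2: A Ripple Seen Through a Mask.** Shrink $\eta$ so that $p_+:=p+\eta<1$, and put

$$
\lambda=\frac1\eta,\qquad v(t)=\frac{\lambda}{1+t\lambda},\qquad \theta=\frac{v(1)}{v(p_+)}.
$$

Then $\theta<1$ and $\theta\le p+2\eta$.

All residual variances will equal one. Choose $k$ disjoint blocks of $\lfloor d/(2k)\rfloor$ coordinates, and let $\beta_j$ be the normalized indicator of block $j$. At least $d/2$ coordinates remain unused.

Let $t$ be the observed fraction of block 1, and call a mask *good* if $t\le p_+$. Since $d\ge C\log n$, Hoeffding's inequality shows that a mask is bad with probability at most $1/(4n)$. All $n$ masks are thus good with probability at least $3/4$, and we condition on such masks in the testing arguments. To verify (C.1), it suffices to show $\mathrm{TV}(P_S,P'_S)\le\frac14\mathrm{TV}(P,P')$ on good masks.

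Suppose the first factor is $\xi_1\sim N(0,\lambda)$. Given the observed part of block 1, it has law $N(m_S,v(t))$, where $m_S$ is its posterior mean. Therefore

$$
\mathbb E[\sin(\omega\xi_1)\mid\text{observed part of block 1}]=e^{-\omega^2v(t)/2}\sin(\omega m_S). \tag{C.2}
$$

Under complete observation, $m_S\sim N(0,\lambda^2/(1+\lambda))$. For $\omega\ge1$, this gives

$$
\mathbb E|\sin(\omega m_S)|\ge\mathbb E\sin^2(\omega m_S)\ge\tfrac14. \tag{C.3}
$$

In both families below, $F=0$ except on an event of probability at most $2\kappa$. On that event, $|F|\le A+1+|\xi|$, where $\xi\in\mathbb R^k$ has density at most $2\phi_\lambda$. A small constant $\kappa$ therefore ensures $\mathbb Ee^{|F|/A}\le2$ for all $A\ge1$. It also ensures $\mathbb Ee^{|F|^2/A^2}\le2$ when $A^2\ge8\lambda$.

**Step 3: The Cost of the Factor Law.** Fix a large constant $\ell$. Choose $N$ points $x_j\in\ell\mathbb Z^k$ with $|x_j|\le A$, where $\max\{1,cA^k\}\le N\le A^k$. Set

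$$
\omega^2v(p_+)=C_2+\log(n/N),
$$

with $C_2$ large.

For $e\in\{0,1\}^N$, define $P_e$ with loadings $(\beta_1,\dots,\beta_k)$ as follows. With probability $1-\kappa$, take $F=0$. Otherwise choose $j$ uniformly and take $F=x_j+\xi$, where $\xi$ has density

$$
\phi_\lambda(\xi)\big(1+e_j\sin(\omega\xi_1)\big).
$$

Every unit projection of $\xi$ has a bounded density. Hence condition 4 of Assumption 1 holds for $a\le c$.

By (C.2), changing $e_j$ changes the density of $\beta^\top R$ by $\pm(\kappa/N)e^{-\omega^2v(1)/2}g(\cdot-x_j)$. Here $|g|\le\phi_{1+\lambda}$, and $\|g\|_1\ge1/4$ by (C.3). Choose $\ell$ so that $\phi_{1+\lambda}$ has mass at most $1/16$ outside the centered cube of side $\ell$. The translated cubes are disjoint. With $\mathrm{Ham}$ denoting Hamming distance, it follows that

$$
\mathrm{TV}(P_e,P_{e'})\ge\frac{\kappa}{16N}\,e^{-\omega^2v(1)/2}\,\mathrm{Ham}(e,e').
$$

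On a good mask, (C.2) bounds the distance by $(\kappa/N)e^{-\omega^2v(p_+)/2}\mathrm{Ham}(e,e')$. Since $v(p_+)>v(1)$, a large $C_2$ ensures (C.1).

Now compare neighbors with $e_j=1$ and $e'_j=0$. Revealing the mixture label can only increase their divergence. Using $\mathrm{KL}\le\chi^2$ and (C.2), the divergence of $n$ rows with good masks is at most

$$
(n\kappa/N)e^{-\omega^2v(p_+)}\le1.
$$

Assouad's lemma (Tsybakov, 2009, Chapter 2) then forces an expected Hamming error of at least $cN$. The risk is at least

$$
ce^{-\omega^2v(1)/2}\ge c(A^k/n)^{\theta/2}\ge cn^{-\eta}(A^k/n)^{p/2}. \tag{C.4}
$$

**Step 4: The Cost of a Weak Factor.** For small constants $c_1,c_2$ chosen below, set

$$
b=\max\{a/c_1,\ c_2(d/n)^{1/4}\},\qquad \vartheta=\frac{c_2^2\sqrt{d/n}}{b^2}\le1,\qquad e^{-\omega^2v(p_+)/2}=b.
$$

Once $c_1$ is fixed, we can make $b$ as small as needed by decreasing $c_2$ and the upper bound on $a$.

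Fix a unit vector $u_0$ on the unused coordinates. On the same coordinates, choose a $1/2$-separated set of at least $e^{cd}$ unit vectors $z\perp u_0$. The vectors

$$
u=\sqrt{1-\vartheta^2}\,u_0+\vartheta z
$$

have pairwise distances between $\vartheta/2$ and $2\vartheta$.

Define $P_u$ with loadings $(\beta_1,u,\beta_3,\dots,\beta_k)$. For $\xi\sim N(0,\lambda I_k)$, take

$$
F=\begin{cases}
0&\text{with probability }1-2\kappa,\\
(\xi_1,0,\xi_3,\dots,\xi_k)&\text{with probability }\kappa,\\
(\xi_1,b\sin(\omega\xi_1),\xi_3,\dots,\xi_k)&\text{with probability }\kappa.
\end{cases}
$$

We first check condition 4 of Assumption 1. As $\omega\to\infty$, we have $\mathbb E\,\xi_1\sin(\omega\xi_1)\to0$ and $\mathbb E\sin^2(\omega\xi_1)\to1/2$. For unit $w$, put $s^2=1-w_2^2+b^2w_2^2\in[b^2,1]$. In the third mixture component, for small $b$,

$$
\mathbb E(w^\top F)^2\ge cs^2,\qquad \mathbb E(w^\top F)^4\le Cs^4.
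$$

The Paley–Zygmund inequality gives $\mathbb E\min\{(w^\top F)^2,1\}\ge c_1^2b^2\ge a^2$ under the whole mixture. This fixes $c_1$.

Let $P^0$ be the return law of the second component, which does not depend on $u$. On a mask $S$, let $\ell_u$ be the density ratio of the third component to $P^0_S$. Under $P^0$, the unused coordinates are standard normal and independent of the blocks. The Hermite expansion and (C.2) give

$$
\ell_u=1+be^{-\omega^2v(t)/2}\sin(\omega m_S)\,u_S^\top R_S+\mathrm{Rem}_u.
$$

By conditional Jensen, (A.1), and $|u_S^{\otimes j}-u_S'^{\otimes j}|\le j|u-u'|$,

$$
\|\mathrm{Rem}_u-\mathrm{Rem}_{u'}\|_{L^2(P_S^0)}^2\le\sum_{j\ge2}\frac{j^2b^{2j}}{j!}|u-u'|^2\le5b^4|u-u'|^2.
$$

On good masks, it follows that $\|\ell_u-\ell_{u'}\|_{L^2(P^0_S)}\le4b^2|u-u'|$. Since $P_{u',S}\ge\kappa P^0_S$,

$$
\mathrm{KL}(P_{u,S}\|P_{u',S})\le16b^4|u-u'|^2,\qquad
\mathrm{TV}(P_{u,S},P_{u',S})\le2\kappa b^2|u-u'|.
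$$

Under complete observation, $e^{-\omega^2v(1)/2}=b^\theta$. By (C.3) and independence,

$$
\mathrm{TV}(P_u,P_{u'})\ge\frac\kappa2\Big(\frac{b^{1+\theta}}6-3b^2\Big)|u-u'|.
$$

Because $\theta<1$, the first term dominates for small $b$. This proves (C.1) and gives pairwise separation at least $c\vartheta b^{1+\theta}$.

The divergence between the laws of $n$ rows with good masks is at most $64nb^4\vartheta^2=64c_2^4d$. For small $c_2$, this is a small fraction of the logarithm of the family size. Fano's inequality (Tsybakov, 2009, Chapter 2) gives a risk of at least

$$
c\vartheta b^{1+\theta}\ge c\sqrt{\frac dn}\,b^{\theta-1}\ge cn^{-\eta}\sqrt{\frac dn}\,\max\Big\{a,\Big(\frac dn\Big)^{1/4}\Big\}^{p-1}. \tag{C.5}
$$

The last step uses $\theta\le p+2\eta$ and $b\ge cn^{-1/4}$.

The larger of (C.4) and (C.5) is at least half their sum, which proves the theorem. ∎
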